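# Deep Networks with Optimal Tolerance to Weight Perturbations in Every Layer, and Consequences for Compression-Activated Backdoors

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest weight perturbation that a deep network can be built to withstand is determined up to an absolute constant. Every efficiently computable map is shown to have a polynomial-size ReLU realisation that is *backward stable*: an adversarial change of relative operator norm $\varepsilon$ in all layers at once acts like an $O(\varepsilon)$ change of the input and of the output. The guarantee holds on the whole unit ball, and its constant is independent of depth, width and dimension. No network can do better. It follows that the best attainable minimal weight perturbation at a sample is of the order of its distance to the nearest differently labelled sample, and that the resulting networks have a size-independent threshold below which compression cannot activate a backdoor. The proof constructs an error-correcting code for real vectors that the perturbed layers can themselves encode, repair and compute with.

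## 1. Introduction

Quantization, pruning and low-rank projection can change the weights in every layer of a network. Such changes can be exploited: a model may behave correctly at full precision and reveal a backdoor once compressed (Hong et al., 2021; Tian et al., 2022). Evans and Tanner (2026) approach this problem through the *minimal weight perturbation* that alters a prediction. They find it exactly for one layer under an invertibility assumption. For several layers they bound it from below by the margin divided by a parameter-space Lipschitz constant.

Guarantees of the second kind deteriorate with depth. If each of $M$ layers changes by a fraction $\varepsilon\le 1/M$ of its operator norm, the standard bound on the output change is of order $M\varepsilon\prod_l\|W_l\|$ (Neyshabur et al., 2018). Even layers of norm one are certified only up to $\varepsilon\approx1/M$. This raises the question of whether sensitivity to the weights is an unavoidable cost of a long computation, or only a feature of how that computation is parametrised.

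We show that it is the latter. One obstruction is immediate, since a first-layer perturbation can imitate any input perturbation of the same size. Our main theorem says that, apart from a similar effect in the last layer, *this is the only obstruction*, and that all others can be removed at polynomial cost. Inputs and outputs are ordinary real vectors. No layer is trusted, and the perturbation may be chosen with knowledge of both the network and the input.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|W\|$ for the operator norm and $B(\mathbf x,r)$ for a closed Euclidean ball.

**Model 2.1 (Feedforward network).** Let $\sigma(a)=\max(a,0)$. A network with parameters $\theta=\{W_l\}_{l=1}^M$ maps $\mathbf x\in\mathbb R^d$ to logits in $\mathbb R^c$ by
$$
\mathbf z_0=\mathbf x,\qquad \mathbf z_l=\sigma\big(W_l(\mathbf z_{l-1},1)\big),\qquad h(\mathbf x;\theta)=W_M(\mathbf z_{M-1},1).
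$$
The last column of $W_l$ is the bias, which is perturbed along with the other weights.

### 2.1 Perturbation size and margins

**Definition 2.2 (Minimal relative perturbation).** We call $\hat\theta$ an *$\varepsilon$-perturbation* of $\theta$ if
$$\|\hat W_l-W_l\|\le\varepsilon\|W_l\|\qquad\text{for every } l.$$
For a sample with label $t$, the margin is $\gamma(\mathbf x;\theta)=h(\mathbf x;\theta)_t-\max_{j\ne t}h(\mathbf x;\theta)_j$. We write $\varepsilon^*(\mathbf x;\theta)$ for the infimum of those $\varepsilon$ for which some $\varepsilon$-perturbation has $\gamma(\mathbf x;\hat\theta)\le0$.

The budget is granted to each layer separately. Because it is relative, robustness cannot be gained by inflating the weights.

**Definition 2.3 (Complexity at resolution $\delta$).** Let $F$ map $B(0,2)\subset\mathbb R^d$ into the unit ball of $\mathbb R^c$, and put $b=\lceil\log_2(\sqrt d/\delta)\rceil$. We say that $F$ has *complexity $S$ at resolution $\delta$* if some Boolean circuit with $S$ gates, given any $\mathbf x\in2^{-b}\mathbb Z^d\cap B(0,2)$ in binary, outputs in binary a vector within $\delta$ of $F(\mathbf x)$.

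Any ReLU network with rational weights qualifies once its output is normalised, with $S$ polynomial in its description length and $\log(1/\delta)$. So does the one-hot encoding of its predicted class. Continuity of $F$ is not required.

## 3. Optimal Stability Under Perturbation of All Layers

Consider $M$ layers that merely pass on a vector in the plane. Rotating the vector by an angle $\varepsilon$ in each layer rotates the output by $M\varepsilon$. Replicating units does not help, as all copies can be rotated together. Nor can the network first round every input to a discrete codeword, since it is continuous. Thus even storing a real vector through many layers requires a new mechanism.

### 3.1 General Problem Set-Up

Given $F$, we seek a single $\theta$ such that $h(\mathbf x;\hat\theta)$ is faithful to $F$ for all inputs and all $\varepsilon$-perturbations.

**Theorem 3.1 (Backward-Stable Realisation of an Arbitrary Map).** *There are absolute constants $C\ge1$ and $\varepsilon_0\in(0,1/C]$ with the following property. Let $F$ have complexity $S$ at resolution $\delta\le\varepsilon_0$. Then there is a ReLU network with at most $(Sdc/\delta)^C$ parameters, and with $\|W_l\|\le C$ for all $l$, such that*
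$$
\boxed{\ \operatorname{dist}\Big(h(\mathbf x;\hat\theta),\ \operatorname{conv}F\big(B(\mathbf x,C\varepsilon)\big)\Big)\le C\varepsilon\ }\tag{1}
$$
*for every $\varepsilon\in[\delta,\varepsilon_0]$, every $\varepsilon$-perturbation $\hat\theta$ and every $|\mathbf x|\le1$.*

The proof occupies Apps. B–E. Both occurrences of $\varepsilon$ in (1) have the best possible order, whatever the size of the network.

**Proposition 3.2 (Unavoidable sensitivity).** *Take any network in Model 2.1.*

1. *If $|\mathbf x'-\mathbf x|\le\varepsilon$, a rank-one $\varepsilon$-perturbation of the first layer gives $h(\mathbf x;\hat\theta)=h(\mathbf x';\theta)$.*
2. *An $\varepsilon$-perturbation of the last layer gives $h(\mathbf x;\hat\theta)=(1+\varepsilon)h(\mathbf x;\theta)$.*

### 3.2 Structure of the Construction

A vector $z$ is held in a layer as a list of phases $\Phi(z)=(e^{\mathrm i\langle a,z\rangle})_a$, normalised to have unit length. We choose the frequencies $a$ so that a constant number of layers of bounded norm can halve the distance from any nearby state to the manifold $\{\Phi(z)\}$, *however large $z$ is*.

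Errors along the manifold cannot be corrected, and they move $z$ by $O(\varepsilon)$ per layer. However, squaring the phases doubles $z$. If the network doubles at every step, the error at step $j$ costs only $O(2^{-j}\varepsilon)$ in terms of the input. After logarithmically many steps the input has moved by $O(\varepsilon)$ in total, and it is stored so precisely that a polynomially long computation cannot disturb it.

The main difficulty is to achieve this with polynomially many frequencies, since the adversary may spread its budget over all units or destroy a constant fraction of them. We store $z$ in many orthonormal bases indexed by an expander graph. Neighbouring bases differ only within blocks of constant dimension, where they are mutually unbiased. This allows both kinds of error to be repaired locally.

## 4. Margin Robustness Bound

For Lipschitz maps, (1) is a uniform error bound.

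**Corollary 4.1 (The input Lipschitz constant suffices).** *If $F$ is $L$-Lipschitz, the network of Thm. 3.1 satisfies*
$$\sup_{|\mathbf x|\le1}|h(\mathbf x;\hat\theta)-F(\mathbf x)|\le C(1+L)\varepsilon .$$
*In particular, an $\varepsilon$-perturbation with $\varepsilon\in[\delta,\varepsilon_0]$ can destroy a correct prediction at $\mathbf x$ only if $\gamma(\mathbf x;\theta)\le2\sqrt2\,C(1+L)\varepsilon$.*

This has the form of the margin bound of Evans and Tanner (2026, Thm. 4.1), with two differences. The parameter-space Lipschitz constant is replaced by that of the *function*. The norm of the entire perturbation is replaced by its largest relative size in any one layer.

For classifiers we obtain matching bounds, sample by sample.

**Corollary 4.2 (The best attainable minimal perturbation).** *There is an absolute constant $C'$ for which the following hold.*

1. *Let $F$ be the one-hot encoding of a classifier. If $|\mathbf x|\le1$ and the classifier is constant on $B(\mathbf x,r)$ with $C'\delta\le r\le1$, then the network of Thm. 3.1 predicts the same label and has $\varepsilon^*(\mathbf x;\theta)\ge r/C'$.*
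2. *Take distinct samples $\mathbf x^{(1)},\dots,\mathbf x^{(s)}$ in the unit ball, carrying at least two labels. Let $r_j$ be the distance from $\mathbf x^{(j)}$ to the nearest differently labelled sample. Every network that classifies the samples correctly has $\varepsilon^*(\mathbf x^{(j)};\theta)\le r_j$. One such network, of size polynomial in $s,d,c$ and $1/\min_jr_j$, has*
$$\varepsilon^*(\mathbf x^{(j)};\theta)\ge r_j/(4C')\qquad\text{for all } j.$$

## 5. Low-Rank Approximation and Weight-Modification-Activated Backdoors

**Corollary 5.1 (A size-independent compression threshold).** *In the setting of Corollary 4.2(1), discard from every layer any singular values smaller than $r/C'$ times the largest. Then the prediction is unchanged at every input in the unit ball around which the classifier is constant to radius $r$. The same holds for any pruning or quantization map whose relative operator-norm error is below $r/C'$ in each layer.*

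The statement covers triggered inputs without knowledge of the trigger. Given a suspect model, one may apply Thm. 3.1 to its full-precision classifier. Compression of the new network can then alter a prediction only near the decision boundary of that classifier, where Prop. 3.2 shows that some sensitivity must remain. Backdoors that are already active at full precision are part of $F$ and are retained.

## 6. Conclusion

We proved that robustness to input perturbations can always be converted into robustness to simultaneous adversarial perturbations of all layers, with a constant loss in radius and a polynomial increase in size. Depth therefore places no intrinsic limit on the minimal weight perturbation.

The theorem concerns existence. Its constants and exponent are very large, the new network is larger than the original, and we make no claim about networks found by training. It remains open whether the overhead can be nearly linear in size or logarithmic in depth.

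## Impact Statement

This work is theoretical. It concerns the limits of protection against weight modification and introduces no practical attack.

## A. Theoretical Results: Additional Details

### A.1 Related Work

Neyshabur et al. (2018), Weng et al. (2020), Tsai et al. (2021) and Evans and Tanner (2026) bound the weight sensitivity of a given network. The all-layer margin of Wei and Ma (2020) is a close relative of $\varepsilon^*$ in which the layers share one budget. Thm. 3.1 addresses the complementary question of the best sensitivity among all networks representing a given function.

The closest constructions come from fault-tolerant computation, which originates with von Neumann (1956). Zlokapa et al. (2024) use phase codes to simulate Boolean formulas by networks subject to independent random noise. Gál and Szegedy (1995) tolerate a constant fraction of adversarial gate faults per level for symmetric Boolean functions, away from the decision boundary. Anshu et al. (2026) treat general circuits under adversarial corruptions at each time step. In the last two models, wires take finitely many values and uncorrupted gates are exact. Here every unit may be adversarially in error, and a continuum of states must be protected. To our knowledge, no general guarantee of the form (1) was previously available.

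Several ingredients are borrowed:

- The expansion argument in App. B.1 follows the subgroup-angle method of Ershov and Jaikin-Zapirain (2010), Kaufman and Oppenheim (2018) and Caprace et al. (2022).
- The local bases are those of Wootters and Fields (1989).
- Local decoding on an expander follows Sipser and Spielman (1996) and Zémor (2001). Real expander codes appear in Guruswami et al. (2010).
- The phases are Fourier features (Rahimi and Recht, 2007), and their repair is a Gaussian version of self-correction (Blum et al., 1993).
- App. E uses logic with undetermined values (Friedrichs et al., 2018) and shifted grids (compare Lu et al., 2021).

### A.2 Proofs of Proposition 3.2 and the Corollaries

*Prop. 3.2.* Add $W_1(\mathbf x'-\mathbf x,0)(\mathbf x,1)^\top/(1+|\mathbf x|^2)$ to $W_1$ for the first claim. Multiply $W_M$ by $1+\varepsilon$ for the second.

*Cor. 4.1.* The convex hull in (1) lies within $CL\varepsilon$ of $F(\mathbf x)$. Apply this to both $\theta$ and $\hat\theta$, and use that the margin is $\sqrt2$-Lipschitz in the logits.

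*Cors. 4.2 and 5.1.* Take $C'=4/\varepsilon_0\ge4C$ and $\varepsilon=r/C'$. By (1), the logits stay within $1/4$ of the correct one-hot vector. This proves Cor. 4.2(1). It also proves Cor. 5.1, because the operator norm of a discarded tail is its largest singular value.

The upper bound in Cor. 4.2(2) is Prop. 3.2. For the lower bound, let $\delta=\min_jr_j/(4C')$ and round the samples to within $\delta$. The nearest-neighbour classifier of the rounded samples has polynomial complexity and is constant on each $B(\mathbf x^{(j)},r_j/4)$. Apply part (1). ∎

## B. The Code

In Apps. B and C, $p\ge100$ is a prime and $C$ denotes absolute constants independent of $p$ and of all other parameters. Finite sets carry the uniform probability measure, and norms of functions are $L^2$ norms.

### B.1 An Expanding Family of Subspaces

Let $q\ge1$, $R=\mathbb F_p[t]/(t^{2q})$ and $n=p^{4q}$. For $a,b\in R^2$, let $[a,b]$ be the coefficient of $t^{2q-1}$ in $a_1b_1+a_2b_2$. Give $V=R^2\times R^2$ the symplectic form $[a,b']-[a',b]$. For $s\in\mathbb F_p$ define the symplectic maps
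$$
g_0(s):\ a_1\mathrel{+}=st\,b_1,\qquad g_1(s):\ a_2\mathrel{+}=sa_1,\ \ b_1\mathrel{-}=sb_2,\qquad g_2(s):\ b_2\mathrel{+}=sa_2 .
$$
Put $G_j=\{g_j(s)\}_s$, $H=\langle G_1,G_2\rangle$ and $G=\langle G_0,H\rangle$. Then $|G|\le|R|^{16}=n^8$.

Let $\mathcal L\subset V$ consist of the vectors whose four coordinates have degree below $q$. It is isotropic, has $n$ elements and is preserved by $H$. Let $\mathcal I\subset\mathcal L$ be the hyperplane on which $\deg b_1<q-1$. It is preserved by $G_0$. Any two of the $p$ spaces $g_0(s)\mathcal L$ intersect exactly in $\mathcal I$, since $g_0(s)\mathcal L$ is spanned by $\mathcal I$ and $(st^q,0,t^{q-1},0)$.

Let $P_j$ average a function on $G$ over the cosets $gG_j$, and put $Q_j=I-P_j$.

**Lemma B.1.**

1. *If a Hilbert-space-valued function $f$ on $G$ is constant on each coset $gH$, then $\|P_0f-\mathbb Ef\|\le2p^{-1/2}\|f\|$.*
2. *For each nonzero $w\in V$, $\Pr_g[w\in g\mathcal L]\le2/p$.*

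*Proof.* Put $\tau=\sqrt{2/p}\le1/4$. The $G_1$-conjugates of $G_0$ generate the abelian group of maps $a\mathrel{+}=tXb$, where $X\in\mathbb F_p^{2\times2}$ is symmetric. They are the lines spanned by $X=(1,s)(1,s)^\top$. A nontrivial character is trivial on at most two of these lines, since a nonzero quadratic has at most two roots.

Split $L^2(G)$ into the invariants of this abelian group and their orthogonal complement. Both parts are preserved by $P_0$ and $P_1$. On the first, $P_0=I$. In $P_1P_0P_1$ we may replace $P_0$ by the average of its $G_1$-conjugates, so on the second part $P_1P_0P_1\preceq(2/p)I$. There $\|P_0P_1\|\le\tau$ and $\|P_0+P_1\|\le1+\tau$. Consequently $\|Q_1P_0P_1\|\le\tau$, and $Q_0+Q_1$ has no spectrum in $(0,1-\tau)$.

The same spectral statement holds for $Q_1+Q_2$, using the maps $b\mathrel{+}=Xa$ and $X=(-s,1)(-s,1)^\top$. It holds for $Q_0+Q_2$ because $G_0$ and $G_2$ commute. With $\Delta=Q_0+Q_1+Q_2$, we get
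$$\Delta^2+\Delta=\sum_{j<k}(Q_j+Q_k)^2\succeq2(1-\tau)\Delta .$$
The kernel of $\Delta$ consists of the constants, so $\Delta\succeq\frac12I$ on functions of mean zero.

For (1), assume $\mathbb Ef=0$. Then $P_0f$ is annihilated by $Q_0$ and $Q_2$, so $\frac12\|P_0f\|^2\le\|Q_1P_0P_1f\|^2\le\tau^2\|f\|^2$.

For (2), let $f(g)$ indicate that $w\in g\mathcal L$, and let $\mu=\mathbb Ef$. On each coset $gG_0$, either $f\equiv1$ or $f$ equals $1$ at most once. Hence
$$\tfrac12\mu(1-\mu)\le\langle\Delta f,f\rangle=\|Q_0f\|^2\le(1-\mu)/p .$$
It remains to exclude $\mu=1$. The space $\bigcap_gg\mathcal L$ is stable under $N_j=g_j(1)-I$. The maps $N_0$, $N_0N_1$, $N_0N_1N_2$ and $N_0N_1N_2N_1$ place $\pm t$ times $b_1,b_2,a_2$ and $a_1$, respectively, in the first coordinate. If the space were nonzero, this would raise the maximal degree occurring in it, which is below $q$. That is a contradiction. ∎

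### B.2 Variables and Checks

Index the coordinates of $\mathbb C^n$ by $k\in R^2$ and call them *cells*. With $\omega=e^{2\pi\mathrm i/p}$, the Weyl operators are
$$(T_{(a,b)}z)_k=\omega^{[b,k-a/2]}z_{k-a}.$$
They are orthonormal for the normalised trace, and $T_wT_{w'}=T_{w+w'}$ on any isotropic subspace. For an isotropic $\mathcal J$, the joint eigenprojections are therefore $|\mathcal J|^{-1}\sum_{w\in\mathcal J}\chi(w)T_w$, where $\chi$ ranges over characters. Each has rank $n/|\mathcal J|$.

We define a biregular bipartite graph as follows.

- A *variable* is a pair $i=(gH,\ell_i)$, where $\ell_i$ is a joint eigenline of $g\mathcal L$.
- A *check* is a pair $\kappa=(gG_0,E_\kappa)$, where $E_\kappa\cong\mathbb C^p$ is a joint eigenspace of $g\mathcal I$.
- Each pair $(g,\ell)$ is an edge from $(gH,\ell)$ to the check $(gG_0,E)$ with $E\supset\ell$.

We write $i\in\kappa$ for the $p^2$ neighbours of a check. Their lines form $p$ orthonormal bases of $E_\kappa$. Let $\Pi_i$ and $\Pi_\kappa$ project onto $\ell_i$ and $E_\kappa$. For lines in different bases, the formula for the projections gives $\operatorname{tr}(\Pi_i\Pi_j)=|\mathcal I|/n=1/p$.

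For $z\in\mathbb C^n$ and $e\in E_\kappa$ put
$$v_i(z)=\sqrt n\,\Pi_iz,\qquad z_\kappa=\sqrt{n/p}\,\Pi_\kappa z,\qquad A_\kappa e=(p^{-1/2}\Pi_ie)_{i\in\kappa}.$$
Then $\mathbb E_i|v_i(z)|^2=\mathbb E_\kappa|z_\kappa|^2=|z|^2$. The map $A_\kappa$ is an isometry, and $A_\kappa z_\kappa=(v_i(z)/p)_{i\in\kappa}$. For $B\subset\kappa$, let $P_B$ restrict to the coordinates in $B$.

**Lemma B.2.** *Let $\lambda=4/\sqrt p$.*

1. *$\|P_BA_\kappa\|\le(2|B|/p^2)^{1/4}$.*
2. *For scalars $f_i$, $\ \mathbb E_\kappa|\mathbb E_{i\in\kappa}f_i-\mathbb Ef|^2\le\lambda^2\|f\|^2$.*
3. *For vectors $u_i\in\ell_i$, there is $\zeta\in\mathbb C^n$ with $|\zeta|\le\|u\|$ and $\mathbb E_\kappa|A_\kappa^*(u_i/p)_{i\in\kappa}-\zeta_\kappa|^2\le\lambda^2\|u\|^2$.*
4. *$\mathbb E_i|v_i(z)|^4\le4|z|^4$.*

*Proof.* (1) The traceless operators on $E_\kappa$ that are diagonal in different bases form orthogonal subspaces. Bessel's inequality for the traceless part of $ee^*$ gives $\sum_{i\in\kappa}|\Pi_ie|^4\le2|e|^4$. Now apply Cauchy–Schwarz on $B$.

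(2) Let $X(g)=\sum_\ell f_{(gH,\ell)}\Pi_\ell$, with the normalised Hilbert–Schmidt norm, so that $\|X\|=\|f\|$. By Lemma B.1(1), $P_0X$ is within $2p^{-1/2}\|f\|$ of $\mathbb EX$. The Weyl expansion of $X(g)$ is supported on $g\mathcal L$. By Lemma B.1(2) and Cauchy–Schwarz on each coefficient, $\mathbb EX$ is within $\sqrt{2/p}\,\|f\|$ of $(\mathbb Ef)I$. Finally, $\mathbb E_{i\in\kappa}f_i=\operatorname{tr}(\Pi_\kappa P_0X(g))/p$, and taking these block traces is a contraction.

(3) Let $U(g)=n^{-1/2}\sum_\ell u_{(gH,\ell)}$ and $\zeta=\mathbb EU$. Then $\|U\|=\|u\|$ and
$$A_\kappa^*(u_i/p)_{i\in\kappa}=p^{-3/2}\sum_{i\in\kappa}u_i=(P_0U(g))_\kappa .$$
Apply Lemma B.1(1).

(4) The proof of (1) gives $\mathbb E_{i\in\kappa}|v_i|^4\le2(\mathbb E_{i\in\kappa}|v_i|^2)^2$. By (2), $\mathbb E|v_i|^4\le2|z|^4+2\lambda^2\mathbb E|v_i|^4$, and $2\lambda^2\le1/2$. ∎

**Remark B.3 (Symmetries).** Each $T_w$ permutes the variables and maps their lines isometrically onto one another. So does complex conjugation. Indeed, it sends $T_{(a,b)}$ to $T_{(a,-b)}$, and the map $(a,b)\mapsto(a,-b)$ preserves $\mathcal L$ and normalises each $G_j$.

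### B.3 Gaussian Phases

From now on complex spaces are treated as real Euclidean spaces with the standard Gaussian measure. Unless stated otherwise, functions on them take values in the closed unit disc. Put $\varphi_v(\xi)=e^{\mathrm i\langle\xi,v\rangle}$, so that $\|\varphi_v-\varphi_{v'}\|\le|v-v'|$.

For a linear map $A$ with $\|A\|\le2$, let $D=(I-A^*A/4)^{1/2}$ and define
$$\operatorname{Lin}_Ay(\xi)=\mathbb E_{\xi'}\big[y(A^*\xi/2+D\xi')\,y(A^*\xi/2-D\xi')\big].$$
Both arguments are standard Gaussian, so $\operatorname{Lin}_A$ is 2-Lipschitz. Moreover, $\operatorname{Lin}_A(\rho\varphi_v)=\rho^2\varphi_{Av}$. For $\|A\|>2$ we compose with copies of $\operatorname{Lin}_{2I}$, which gives a $2\|A\|$-Lipschitz map sending $\varphi_v$ to $\varphi_{Av}$.

Let $\operatorname{Sym}y(\xi)=\frac12\big(y(\xi)+\overline{y(-\xi)}\big)$, and call $y$ *Hermitian* if $\operatorname{Sym}y=y$. Fix a smooth radial rescaling $\mathcal N$ of the disc into itself with $\mathcal N(u)=u/|u|$ for $|u|\ge1/8$. For $r\ge1$ put
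$$\operatorname{Cl}_r=(\mathcal N\circ\operatorname{Lin}_I\circ\operatorname{Sym})^r\circ\mathcal N .$$
Both $\operatorname{Lin}$ and $\mathcal N$ preserve Hermitian functions, so $\operatorname{Cl}_ry$ is always Hermitian.

**Lemma B.4.** *There is an absolute $a_0\in(0,1/8]$ such that the following holds in every dimension. If $\rho\in[1/8,1]$ and $a=\|y-\rho\varphi_v\|\le a_0$, then $\|\operatorname{Cl}_ry-\varphi_{v+u}\|\le C2^{-r}a$ for some $|u|\le Ca$.*

*Proof.* We have $\|\mathcal Ny-\varphi_v\|\le Ca$. It therefore suffices to show that one round takes a function at small distance $a$ from $\varphi_v$ to within $a/2$ of some $\varphi_{v+u}$ with $|u|\le a$. All operations in a round commute with multiplication by $\varphi_v$, so assume $v=0$.

Write $\operatorname{Sym}y=1+e$. Then $\|e\|\le a$, $|e|\le2$, and $\operatorname{Im}e$ is odd. Let $\mathcal T$ be the Ornstein–Uhlenbeck operator with correlation $1/2$. Pointwise,
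$$|\operatorname{Lin}_I(1+e)-1-2\mathcal Te|\le\mathcal T|e|^2 .$$
Since $\mathcal N(1+s)=1+\mathrm i\operatorname{Im}s+O(|s|^2)$, the round outputs $1+2\mathrm i\,\mathcal T\operatorname{Im}e+O(\mathcal T|e|^2)$. Gaussian hypercontractivity states that $\|\mathcal Tf\|_2\le\|f\|_{5/4}$ (Janson, 1997). Hence the last term has norm at most $Ca^{8/5}$.

The operator $2\mathcal T$ fixes the linear part $\langle\xi,u\rangle$ of $\operatorname{Im}e$, where $|u|\le a$. It has norm $1/4$ on Hermite degrees at least three. As $\|\varphi_u-1-\mathrm i\langle\xi,u\rangle\|\le Ca^2$, the output is within $a/4+Ca^{8/5}\le a/2$ of $\varphi_u$. ∎

## C. Error Correction

A *register* is a family $y=(y_i)$ of disc-valued functions on the lines $\ell_i$, with $\|y\|^2=\mathbb E_i\|y_i\|^2$. The codeword of $z\in\mathbb C^n$ is $\Phi(z)=(\varphi_{v_i(z)})_i$. We use two measures of error:
$$\alpha_i=\|y_i-\varphi_{v_i(z)}\|,\qquad\beta_i=\min_{0\le\rho\le1}\|y_i-\rho\varphi_{v_i(z)}\|.$$
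Their root mean squares over all variables are $\alpha(y,z)$ and $\beta(y,z)$. Over the neighbours of a check they are $\alpha_\kappa$ and $\beta_\kappa$. The measure $\beta$ ignores erased variables. This distinction is what gives the linear dependence on $\varepsilon$ in (1).

**Proposition C.1.** *There are an absolute prime $p$, a constant $\alpha_0>0$ and, for each $q$, a map $\operatorname{Cor}$ on registers with the following property. If $\alpha(y,z)\le\alpha_0$, then some $|\zeta|\le C\beta(y,z)$ satisfies*
$$\alpha(\operatorname{Cor}y,z+\zeta)\le\tfrac12\alpha(y,z),\qquad\beta(\operatorname{Cor}y,z+\zeta)\le\tfrac12\beta(y,z).$$

**Definition of Cor.** We choose a small constant $\eta$, then a large $p$, then a large $r$. Put $\nu=\eta^4/2$. A *ramp* is a continuous piecewise linear function with two breakpoints that passes between $0$ and $1$.

1. Each variable forms $\tilde y_i=\rho_i\operatorname{Lin}_{I/p}(\operatorname{Cl}_ry_i)$. Here $\rho_i$ is a ramp in $\|y_i\|^2$, equal to $0$ below $1/16$ and to $1$ above $1/4$.

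2. Each check considers all $J\subset\kappa$ with $|J|\ge(1-\nu)p^2$. Let $A_J=P_JA_\kappa$. By Lemma B.2(1), $\|A_J^*A_J-I\|\le\eta^2$. Let $\mathbb E_J$ denote conditional expectation given the projection of $(\xi_i)_{i\in J}$ onto the range of $A_J$. The check forms
$$Y_J=\mathbb E_J\prod_{i\in J}\tilde y_i(\xi_i),\qquad Z_\kappa=\operatorname{Cl}_{\lceil\log_2p\rceil}\Big(\sum_J\pi_J\operatorname{Lin}_{A_J^\dagger}Y_J\Big).$$
Here $Y_J$ is a function on the range of $A_J$, and $\dagger$ is the pseudoinverse. The weights $\pi_J$ sum to one and are proportional to $\sigma\big(\|Y_J\|^2-\max_{J'}\|Y_{J'}\|^2+p^{-2}\big)$.

3. The check sends $\rho_\kappa\operatorname{Lin}_{\sqrt p\,\Pi_i}Z_\kappa$ to each $i\in\kappa$. Here $\rho_\kappa$ is a ramp in $\mathbb E_{i\in\kappa}(1-\|y_i\|^2)$, equal to $1$ below $\nu/8$ and to $0$ above $\nu/4$. Each variable averages the messages it receives.

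*Proof of Proposition C.1.* Write $v_i=v_i(z)$.

**Variables.** Call $i$ *bad* if $\beta_i>a_0$. If $i$ is not bad and $\rho_i>0$, the optimal $\rho$ in $\beta_i$ is at least $1/8$. Lemma B.4 then gives $|u_i|\le C\beta_i$ with
$$\|\tilde y_i-\rho_i\varphi_{(v_i+u_i)/p}\|\le C2^{-r}\beta_i .$$
For all other variables put $u_i=0$. Let $\zeta$ be given by Lemma B.2(3), so that $|\zeta|\le C\beta$.

For fixed $\rho_\kappa$, the messages are Lipschitz in $(\tilde y_i)_{i\in\kappa}$, with a constant independent of $r$ and $q$. For $r$ large we may therefore assume that $\tilde y_i=\rho_i\varphi_{(v_i+u_i)/p}$ at every variable that is not bad, at a cost of $\eta\beta_\kappa$ in each message.

**One check.** Put $\beta_*=a_0\eta^2/2$, and suppose that $\beta_\kappa\le\beta_*$ and $\rho_\kappa>0$. The set $B$ of bad neighbours has density at most $\nu/2$. The neighbours with $\rho_i<1$ have density at most $\nu/3$. Let $b=(u_i/p)_{i\in\kappa}$, so that $|b|\le C\beta_\kappa$, and put $b_J=P_Jb$. Then
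$$\prod_{i\in J}\tilde y_i(\xi_i)=\varphi_{A_Jz_\kappa}\,\varphi_{b_J}\,\Gamma_J,$$
where $\Gamma_J$ is disc-valued and Hermitian, and depends only on the coordinates in $B\cap J$. In particular its mean is real. The factor $\varphi_{A_Jz_\kappa}$ can be pulled out of $\mathbb E_J$.

The set $J^*=\{i\notin B:\rho_i=1\}$ is among those considered, and $\Gamma_{J^*}=1$. Thus $\|Y_{J^*}\|^2\ge e^{-|b|^2}$, and every $J$ with $\pi_J>0$ satisfies
$$1-\|Y_J\|^2\le C\beta_\kappa^2+p^{-2}.\tag{2}$$

Fix such a $J$ and put $\Gamma'=\Gamma_J-\mathbb E\Gamma_J$. We claim that
$$\|\Gamma'\|\le C\beta_\kappa,\qquad\|\mathbb E_J\Gamma'\|\le C\eta\beta_\kappa .\tag{3}$$
If $B$ is empty, then $\Gamma'=0$. Otherwise $p^{-2}\le\beta_\kappa^2/a_0^2$, and (2) gives
$$\|(I-\mathbb E_J)\Gamma'\|\le\|(I-\mathbb E_J)(\varphi_{b_J}\Gamma_J)\|+|b|\le\sqrt{1-\|Y_J\|^2}+|b|\le C\beta_\kappa .$$
We now use the Gaussian maximal correlation inequality (Janson, 1997). For orthogonal projections $P,P'$ and a mean-zero function $f$ of $P'\xi$, it states that $\|\mathbb E[f\mid P\xi]\|\le\|PP'\|\,\|f\|$. Together with Lemma B.2(1), this gives
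$$\|\mathbb E_J\Gamma'\|\le\frac{\eta}{\sqrt{1-\eta^2}}\,\|\Gamma'\|.$$
The last two displays prove (3).

Since $b$ vanishes on $B$, the functions $\varphi_{b_J}$ and $\Gamma'$ are independent. Hence $\|(\varphi_{b_J}-1)\Gamma'\|\le C\beta_\kappa^2\le C\eta\beta_\kappa$. With (3), it follows that $Y_J$ is within $C\eta\beta_\kappa$ of
$$(\mathbb E\Gamma_J)\,\varphi_{A_Jz_\kappa}\,\mathbb E_J\varphi_{b_J}=\mu_J\,\varphi_{A_J(z_\kappa+A_J^\dagger b_J)}$$
for a real $\mu_J$. By (2), $1/2\le|\mu_J|\le1$. Lemma B.2(1) also gives $|A_J^\dagger b_J-A_\kappa^*b|\le C\eta|b|$. The sum to which Step 2 applies $\operatorname{Cl}$ is therefore within $C\eta\beta_\kappa$ of $\rho\varphi_{z_\kappa+A_\kappa^*b}$, where $\rho=\sum_J\pi_J\mu_J^2\ge1/4$.

By Lemma B.4, $\|Z_\kappa-\varphi_e\|\le C\eta\beta_\kappa/p$ for some $e$ with $|e-z_\kappa-A_\kappa^*b|\le C\eta\beta_\kappa$. The map $\operatorname{Lin}_{\sqrt p\,\Pi_i}$ is $2\sqrt p$-Lipschitz. In root mean square over $i\in\kappa$, the messages thus differ from $\rho_\kappa\varphi_{v_i(z+\zeta)}$ by at most
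$$C\eta\beta_\kappa+|A_\kappa^*b-\zeta_\kappa|.\tag{4}$$
This bound is trivially true when $\rho_\kappa=0$.

**All checks.** Take $\alpha_0$ small in terms of $\eta$. Apply Lemma B.2(2) to $f_i=\beta_i^2\le1$, followed by Chebyshev's inequality:
$$\Pr[\beta_\kappa>\beta_*]\le4\lambda^2\beta^2/\beta_*^4 .$$
On these exceptional checks the error is at most $2$. By (4) and Lemma B.2(3), the root mean square error over all edges is at most
$$(C\eta+C\lambda+4\lambda/\beta_*^2)\,\beta\le\beta/4,$$
once $\eta$ is small and $p$ is large. Averaging at each variable proves the claim for $\beta$, by convexity.

Finally, $1-\|y_i\|^2\le2\alpha_i$, so $\rho_\kappa<1$ forces $\alpha_\kappa>\nu/16$. Lemma B.2(2) with $f_i=\alpha_i^2\le4$ bounds the probability of this by $C\lambda^2\alpha^2/\nu^4\le\alpha^2/16$. Hence the new value of $\alpha$ is at most $\beta/4+\alpha/4\le\alpha/2$. ∎

## D. Realisation by ReLU Layers

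The prime $p$ is now fixed, and $O(\cdot)$ hides absolute constants. Call a network *bounded* if its depth and all its operator norms are $O(1)$.

### D.1 Blocks

A *block* is a formula of size $O(1)$ whose nodes are bounded real functions on probability spaces. Its leaves are real or imaginary parts of input registers, or fixed functions bounded by one. Every other node is one of the following:

- a pointwise application of $\sigma$, or of a smooth function from a fixed finite list;
- an *average* $f\mapsto\mathbb E[f(\omega')\mid\omega]$ for some coupling of two probability spaces.

Composition with a measure-preserving map is an average. Thus $\operatorname{Sym}$, $\operatorname{Lin}$ and the squared norms used above are blocks. So is $\operatorname{Cor}$. To see this, equip each check with a uniformly random ordering of its neighbours, so that its $j$th neighbour is a uniformly distributed variable. The number of sets $J$ is constant, and the denominator of $\pi_J$ is at least $p^{-2}$.

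To obtain finite layers, divide each line $\ell_i\cong\mathbb R^2$ into $D$ *bins* of equal Gaussian measure, using products of quantile intervals. Let $\mathcal Q$ average over bins. In each coordinate, the two outer intervals contribute $O(D^{-1/4})$ to $\mathbb E|\xi-\mathcal Q\xi|^2$, and the inner ones contribute $O(D^{-1/2}\log D)$. Hence
$$\|\mathcal Q\Phi(z)-\Phi(z)\|=O(|z|D^{-1/8}).\tag{5}$$
Applying $\mathcal Q$ increases $\alpha$ and $\beta$ by at most this amount.

A register that is constant on bins is stored as a real vector, scaled so that its Euclidean norm is its $L^2$ norm. For an arbitrary such vector, let $\operatorname{proj}$ clip each complex value to $[-1,1]^2$ and then project it onto the disc. This map is nonexpansive and fixes registers.

**Lemma D.1.** *For every block $\mathcal B$, there is a bounded network of size $\operatorname{poly}(n,D,1/\delta)$ that computes $\mathcal Q\circ\mathcal B\circ\operatorname{proj}$ to within $\delta$ on all inputs.*

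*Proof.* Clipping is exact with ReLU units. The projection $u\mapsto u\,(1+\sigma(|u|^2-1))^{-1/2}$ can be included in the block. Let $N$ be the total number of bins.

*Averages.* Regard $\mathcal Q$ as an average at the root, evaluated at each bin. Working downwards, replace each average, at each of its evaluation points, by the mean over $m$ independent samples. There are $Nm^{O(1)}$ evaluations. For a fixed input, Hoeffding's inequality shows that any one sample mean of exact values errs by more than $\delta'$ with probability at most $2e^{-\Omega(m\delta'^2)}$.

The exact and sampled formulas are both $O(1)$-Lipschitz in the supremum norm. A union bound over a $\delta'$-net of size $(3/\delta')^{O(N)}$ therefore gives uniform error $O(\delta')$, with $m=\operatorname{poly}(N/\delta')$. Take $\delta'$ to be a small multiple of $\delta$.

Store the values of each node divided by the square root of their number. Every sample mean is then a linear map of norm at most one. For a leaf, the fraction of its evaluation points in a given bin is a mean of $Nm$ independent $[0,1]$-valued variables, and has expectation $1/N$. With high probability all these fractions are at most $2/N$. The linear map that feeds the leaf then has norm at most $\sqrt2$. Fixed leaves become biases of norm at most one.

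*Pointwise functions.* We argue as in Barron (1993). Consider a fixed smooth function from a box to a Hilbert space. Extend it smoothly and periodically, truncate its rapidly converging Fourier series, and interpolate each sine and cosine piecewise linearly. This gives a uniform $\delta'$-approximation
$$\sum_j\mathbf c_j\,\sigma(\langle\mathbf w_j,(\cdot,1)\rangle),\qquad|\mathbf w_j|=1,\qquad\sum_j|\mathbf c_j|=O(1),$$
with $\operatorname{poly}(1/\delta')$ terms. Moving a factor $|\mathbf c_j|^{1/2}$ from $\mathbf c_j$ to $\mathbf w_j$ gives both matrices Frobenius norm $O(1)$. Parallel copies form block-diagonal matrices with the same operator norms. By homogeneity of $\sigma$, their combined bias has norm $O(1)$ in our scaling.

Values that must wait for a later layer are carried by $a=\sigma(a)-\sigma(-a)$. ∎

### D.2 Loading and Reading

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,4/\alpha_0]$ and to $0$ beyond $8/\alpha_0$. Define
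$$\operatorname{Load}(z)_i=\chi(|v_i(z)|)\,\varphi_{v_i(z)} .$$
For $|z|\le1$, Chebyshev's inequality gives
$$\alpha(\operatorname{Load}z,z)\le\alpha_0/4,\qquad\beta(\operatorname{Load}z,z)=0.\tag{6}$$
The map $z\mapsto(v_i(z))_i$ is an isometry, and $v\mapsto\chi(|v|)\varphi_v$ is a smooth, compactly supported map from $\mathbb R^2$ to $L^2$. After clipping $v$ to a box containing the support, the last part of Lemma D.1 applies. Thus a bounded network of polynomial size computes $\mathcal Q\circ\operatorname{Load}$ to within $\delta$.

In the other direction, put
$$\operatorname{Read}(y)=\sqrt n\;\mathbb E_i\mathbb E_\xi[\xi\operatorname{Im}y_i(\xi)]\in\mathbb C^n .$$
This applies to $\operatorname{Im}y$ the adjoint of the isometry $z\mapsto\langle\xi,v_i(z)\rangle$, so it is real-linear with norm at most one. On codewords it gives
$$\mathcal D(z):=\operatorname{Read}\Phi(z)=\sqrt n\;\mathbb E_i\big[v_i(z)e^{-|v_i(z)|^2/2}\big].$$
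The derivative of $v\mapsto v-ve^{-|v|^2/2}$ has norm at most $\frac32|v|^2$. By Hölder's inequality and Lemma B.2(4), the derivative of $z\mapsto z-\mathcal D(z)$ has norm at most $6|z|^2$. With $\varrho=1/125$, we conclude that
$$z-\mathcal D(z)\ \text{ vanishes at }0\text{ and is }\tfrac1{100}\text{-Lipschitz on }B(0,5\varrho).\tag{7}$$

## E. Proof of Theorem 3.1

### E.1 Steps Under Perturbed Weights

The network carries $O(1)$ registers through a sequence of *steps*. In the analysis each register has a *content* $z$. Let $\alpha^{(j)}$ and $\beta^{(j)}$ be the largest errors of the registers, relative to their contents, after step $j$.

In a **linear step**, each new register is formed by one of the following blocks, followed by $\operatorname{Cor}$ twice and then $\mathcal Q$.

| Block | Intended content |
|---|---|
| a copy of $y$, or a fixed codeword $\Phi(z_0)$ | $z$, or $z_0$ |
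| the product $yy'$ | $z+z'$ |
| $\operatorname{Lin}_{sI}$ on every line, for $s\in\mathbb C$ of modulus at most $2$ | $sz$ |
| a symmetry from Remark B.3 | $T_wz$, or $\bar z$ |

Each block in the table at most doubles $\alpha$ and $\beta$.

A **transfer step** is the same, except that one register is overwritten by $\mathcal Q\operatorname{Load}(f(\operatorname{Read}y))$. Its content is $f(\operatorname{Read}y)$. Here $f$ is either the identity, or a map that places in one cell a ramp of a linear functional of norm $O(1)$. In both cases the content lies in the unit ball. The first step loads $\mathbf x$, placed in $d$ cells, and sets the other registers to $\Phi(0)$.

We realise each step by a bounded network from App. D, beginning with $\operatorname{proj}$, and concatenate these networks. All contents below are polynomially bounded, independently of $D$. We may therefore choose a polynomial $D$ that makes (5) at most $\delta$.

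Now fix an $\varepsilon$-perturbation and an input. Each exact step outputs registers, which have norm at most one. By induction all activations have norm $O(1)$, so each perturbed step differs from the exact step by $O(\varepsilon+\delta)=O(\varepsilon)$. We take the registers after a step to be $\operatorname{proj}$ of its actual output.

Suppose that $\alpha^{(j)}\le\alpha_0/2$. By Prop. C.1 and (6), the new contents can be chosen within $O(\beta^{(j)})$ of the intended ones, with
$$\beta^{(j+1)}\le\tfrac12\beta^{(j)}+O(\varepsilon),\qquad
\alpha^{(j+1)}\le\begin{cases}\frac12\alpha^{(j)}+O(\varepsilon)&\text{in a linear step},\\[2pt] \frac14\alpha_0+O(\varepsilon)&\text{in a transfer step.}\end{cases}$$
For small $\varepsilon_0$, the bounds $\alpha^{(j)}\le\alpha_0/2$ and $\beta^{(j)}=O(\varepsilon)$ therefore hold at all times. Every step produces its intended contents up to $O(\varepsilon)$. Moreover, $\alpha^{(j)}=O(\varepsilon)$ once $\log_2(1/\delta)$ steps have passed since the last load.

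### E.2 Two Instructions

Let $\Lambda\ge1/\delta$ be a power of two. We say that a register with content $\Lambda z$ *stores* $z$. Every load is followed by $\log_2\Lambda$ doubling steps. The loaded vector is then stored with error $\sum_j2^{-j}O(\varepsilon)=O(\varepsilon)$, and $\alpha$ has returned to $O(\varepsilon)$. This gives two instructions on stored vectors.

**(I1) Precise linear operations.** Each operation in the table has error $O(1/\Lambda)$. In particular we can take real parts. We can also project onto a cell $k$ in $O(q)$ steps, by applying the commuting projections $p^{-1}\sum_{s\in\mathbb F_p}\omega^{-s[b,k]}T_{(0,sb)}$ as $b$ runs over an $\mathbb F_p$-basis of $R^2$. Adding such projections extracts any set of cells.

**(I2) Coarse nonlinear operations.** For $\varrho\le s\le\Lambda$, we can compute
$$z\longmapsto f\big(\mathcal D(sz)+O(\varepsilon)\big)+O(\varepsilon)$$
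in $O(\log\Lambda)$ steps. First reduce a copy of the content from $\Lambda z$ to $sz$ by halvings and one further scaling. The errors again form a geometric series. Then apply a transfer step and double.

The program below uses polynomially many cells. We let $n$ be the least power $p^{4q}$ that accommodates them. The program has $T=\operatorname{poly}(Sdc/\delta)\log\Lambda$ steps and uses scales $s\le2^{j_{\max}}=\operatorname{poly}(d/\delta)$. Choose a polynomial $\Lambda\ge2^{j_{\max}}T^2/\delta$. The accumulated errors from (I1), including those of idle registers, are $O(T^2/\Lambda)$. They remain $O(\delta)$ after multiplication by any scale used, and we absorb them into the $O(\varepsilon)$ terms.

### E.3 The Program

One register serves as memory. After loading, it stores $\mathbf x+O(\varepsilon)$. Let $\tilde{\mathbf x}$ be the real part of its $d$ input cells at that moment, so that $|\tilde{\mathbf x}-\mathbf x|=O(\varepsilon)$.

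**Gates.** A gate extracts one or two cells, subtracts a constant vector and applies (I2) with a ramp, whose value lies in $[0,1]$. It then projects the result onto a fresh cell and adds it to memory. That cell holds the value of the ramp up to $O(\varepsilon)$.

By (7), reading two such cells at scale $\varrho$ determines the sum of their values to within $1/10$. A decreasing ramp with breakpoints $1/4$ and $3/4$ thus gives a NOR gate. Its value is exactly $1$ if both inputs are $0$. It is exactly $0$ if either input is $1$, whatever the other value in $[0,1]$. We obtain NOT, OR and AND with the corresponding properties. Any Boolean circuit can therefore be evaluated, and the result is exact whenever its inputs have values in $\{0,1\}$.

**Comparisons.** Fix an input cell $k$ and a threshold $\tau\in[-2,2]$. For $0\le j\le j_{\max}$, let $a_j=2^j(\tilde x_k-\tau)$. Reading at scale $2^j\varrho$ determines $a_j$ to within $1/10$, provided $|a_j|\le4$. We thus obtain gates $t_j^\pm$ which, whenever $|a_j|\le4$, equal $1$ if $\pm a_j\ge1$ and equal $0$ if $\pm a_j\le0$. Put
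$$c_j=t_j^+\vee(\neg t_j^-\wedge c_{j+1}),\qquad c_{j_{\max}+1}=0 .$$
Suppose $|\tilde x_k-\tau|\ge2^{-j_{\max}}$, and let $j^*$ be the first index with $|a_{j^*}|\ge1$. Then $|a_j|\le4$ for all $j\le j^*$. The value $c_{j^*}$ is exactly the indicator of $\tilde x_k>\tau$, regardless of the later gates. It propagates unchanged to $c_0$.

**Rounding.** Let $m=\lceil d/\delta\rceil$, let $b$ be as in Definition 2.3, and put $j_{\max}=b+\lceil\log_2(3m)\rceil$. For $r=0,\dots,m-1$, define
$$x^{[r]}_k=2^{-b}\lfloor2^b\tilde x_k-r/m\rfloor .$$
Each $\mathbf x^{[r]}$ is a grid point within $O(\varepsilon)$ of $\mathbf x$. A polynomial-size circuit obtains its digits from the comparisons with the thresholds $2^{-b}(\mathbb Z+r/m)\cap[-2,2]$.

Distinct thresholds are at least $2^{-b}/m$ apart, so each coordinate has an unreliable comparison for at most one $r$. Hence all but at most $d\le\delta m$ roundings are computed exactly. For every $r$, we evaluate the circuit for $F$ on the computed digits.

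**Output in flat coordinates.** Each cell has error $O(\varepsilon)$, so a direct conversion of the binary output would lose a factor $\sqrt c$. We avoid this using the dual form of Kashin's theorem (1977): there is $U\in\mathbb R^{c\times2c}$ with $\|U\|=O(c^{-1/2})$ and $U[-1,1]^{2c}\supset B(0,3)$. After rounding, $U$ has rational entries of polynomial length and the image still contains $B(0,2)$.

Linear programming has polynomial-size circuits. We can therefore write each computed value of $F$ as $U\mathbf a$ with $\mathbf a\in[-1,1]^{2c}$. We represent each entry of $\mathbf a$, to within $2/m$, as the mean of $m$ signs.

Over all roundings this fills $2cm^2$ cells. Extract them, map each value $v$ to $2v-1$, and divide by $\sqrt{2cm^2}$. The result is a stored vector $\mathbf t$ with $|\mathbf t|\le2$, to which the cell errors contribute $O(\varepsilon)$.

Let $\bar U$ be the real-linear map that takes real parts, undoes this normalisation, averages the $m^2$ signs belonging to each coefficient, and applies $U$. Then $\|\bar U\|\le\sqrt{2c}\,\|U\|=O(1)$. Each inexact rounding contributes $O(1/m)$ to $\bar U\mathbf t$. Thus $\bar U\mathbf t$ is within $O(\varepsilon)$ of the mean of $F(\mathbf x^{[r]})$ over the exact roundings, and
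$$\operatorname{dist}\big(\bar U\mathbf t,\ \operatorname{conv}F(B(\mathbf x,O(\varepsilon)))\big)=O(\varepsilon).\tag{8}$$

**Final read.** It remains to compensate for the nonlinearity of $\mathcal D$. Starting from $z=0$, use (I1) and (I2) to perform the update
$$z\longleftarrow\varrho\,\mathbf t+z-\mathcal D(z)+O(\varepsilon)$$
a total of $\lceil\log_2(1/\delta)\rceil$ times. By (7), the iterates stay in $B(0,5\varrho)$, where the exact update is a $\frac1{100}$-contraction. The final iterate therefore satisfies $\mathcal D(z)=\varrho\,\mathbf t+O(\varepsilon)$.

Reduce its content from $\Lambda z$ to $z$, and output $\varrho^{-1}\bar U\operatorname{Read}(y)$. This last map is linear with norm $O(1)$, so
$$h(\mathbf x;\hat\theta)=\bar U\mathbf t+O(\varepsilon).$$
Together with (8), this proves (1).

The network consists of polynomially many bounded networks, each of polynomial size. It depends on the circuit for $F$ and on $\delta$, but not on $\varepsilon$, $\hat\theta$ or $\mathbf x$. ∎
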